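# THE CONTEXT-LENGTH LIMIT OF IMPLICIT CURRICULUM: SOFTMAX ATTENTION RETRIEVES FARTHER THAN IT COMPOSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recent model of implicit curriculum, a token-selection task teaches a shared softmax head where to look, and an XOR task then combines the tokens it finds. That model gives the two XOR tokens exactly the same positional coordinate. We ask whether a head that can find each token can still combine them when this coordinate carries the same noise as the others. For long contexts it cannot. In dimension $d$, with bounded positional signal, one head solves selection up to context length $\exp(\Theta(d))$, but XOR only up to $\exp(\Theta(\sqrt d\log d))$. We determine the limiting XOR error across this transition, optimized over all queries and all measurable readouts. Between the two lengths we prove an exact head hierarchy: with queries of polynomial norm, a symmetric Boolean function needs exactly as many heads as its smallest certificate has variables. In particular, $k$-bit parity needs $k$ heads, although one suffices in shorter contexts. Earlier head lower bounds restrict the readout or the numerical precision, and ours restrict neither. Clipping the attention logits removes the gap.

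## 1 INTRODUCTION

Many tasks require a model first to locate information and then to combine it. Language models tend to acquire these abilities in that order (Liu et al., 2026). They also retain them over different ranges: models that retrieve one item from a long context often fail to aggregate several (Hsieh et al., 2024).

Anonymous (2026) explains the acquisition order in a shared-attention model. Token selection amplifies attention along a positional vector $\mathbf p$, and XOR benefits because both of its informative tokens contain $\mathbf p$. Their data model has one asymmetry. All noise is isotropic except on the two XOR tokens, where its component along $\mathbf p$ is projected out. A query along $\mathbf p$ therefore weights these tokens equally, however sharp the attention becomes.

We ask what this projection is worth. Without it, attention must be sharp enough to suppress the distractors, yet soft enough that noise does not let one informative token mask the other. These demands are compatible at the nearly linear context lengths studied by Anonymous (2026). We find the length at which they conflict, and the number of heads needed beyond it.

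- We compute the optimal one-head XOR error (Theorem 4.1). It rises from $0$ to $1/4$ along an explicit curve, long before selection fails.
- We prove that $H$ heads then cannot compute any function whose certificates all have more than $H$ variables, whatever the readout. This is tight for every symmetric function (Theorem 4.2).
- We show that a shorter context, the projection, or clipped logits each let one head recover all the signs (Theorem 4.3).

The lower bounds concern the pooled representation itself. They therefore hold for every readout width, optimizer and curriculum.

## 2 RELATED WORK

**Attention in Long Contexts.** Softmax with bounded logits disperses as the context grows (Veličković et al., 2024), and Bruno et al. (2026) describe the scalings that prevent this. Detection of informative tokens among Gaussian distractors is studied by Marion et al. (2025), Barnfield et al. (2025) and Park (2026). Our selection threshold is the usual Gaussian-maximum threshold and serves as a baseline. Zhou et al. (2024) identify a trade-off between sparsity and multimodality of softmax weights. Ghaffari et al. (2026) remark that sharpening increases sensitivity to logit noise. We determine when such effects destroy information, which small weights alone do not imply.

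**Head Complexity.** Rajaraman et al. (2026) prove that $k$-bit parity needs exactly $k$ heads with a linear readout. For degree-$D$ readouts, Hsu & Xu (2026) obtain the tight condition $DH\ge k$. Other lower bounds assume rational readouts (Hsu, 2026), networks of limited size (Kozachinskiy et al., 2026; Yu et al., 2026), finite precision (Sanford et al., 2023), or hard attention (Hahn, 2020). Some restriction is unavoidable without noise, since one uniform head then preserves all of our input bits. We work in a noisy model, where the hierarchy survives arbitrary readouts and exact arithmetic.

**Borrowed Techniques.** We use the common Gaussian translation and the idea of scalar transport from Anonymous (2026, Lemmas C.5 and K.4). Fixing one input bit per head follows Hahn's restriction method. The prices in Appendix C are the marginal prices of the assignment problem (Leonard, 1983). Our use of the Fischer inner product is modeled on least interpolation (de Boor & Ron, 1990).

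## 3 PRELIMINARY

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and TV for total variation. Limits are as $d\to\infty$, with $k\ge2$ and $H$ fixed. "With high probability" means with probability $1-o(1)$.

**Data model.** The informative tokens are $\mathbf p+z_j\boldsymbol\mu_j$ plus $\mathcal N(0,\sigma^2I_d)$ noise, where the $\boldsymbol\mu_j$ are orthonormal and orthogonal to $\mathbf p$. We divide all tokens by $\sigma$ and put $\rho=1/\sigma$ and $P=|\mathbf p|/\sigma$. For orthonormal $e_0,\dots,e_k$, this gives

$$x_j=m_j(z_j)+\xi_j\ \ (j\le k),\qquad x_i=\xi_i\ \ (k<i\le T),\qquad m_j(\pm1)=Pe_0\pm\rho e_j .$$

The $\xi_i\sim\mathcal N(0,I_d)$ and the uniform signs $z_j$ are independent. The label is $f(z)$ for some $f:\{\pm1\}^k\to\{\pm1\}$.

*XOR* is the case $k=2$, $f=z_1z_2$. *Selection* has a single informative token $m_j(z)+\xi_1$, with $j$ uniform in $\{1,2\}$ and label $z$. These are the two tasks of Anonymous (2026), without the projection.

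Let $\operatorname{cert}(f)$ be the least number of coordinates that can be fixed so as to make $f$ constant.

**Network Model.** A head with query $q$ outputs

$$h(X,q)=\sum_is_ix_i=\nabla\log Z(q),\qquad s_i=\frac{e^{q\cdot x_i}}{Z(q)},\qquad Z(q)=\sum_ie^{q\cdot x_i}.$$

A *readout* is any measurable map from $(h(X,q_1),\dots,h(X,q_H))$ to $\{\pm1\}$. This includes all value matrices and MLPs.

**Assumption 3.1 (Parameter conditions).** Throughout, $d^{-1}\le\sigma^2\le2d^{-1}$, $0\le|\mathbf p|\le d^{o(1)}$, and $T>k$.

The effective signal strength is
$$R=\sqrt{P^2+\rho^2/k}=d^{1/2+o(1)} .$$

## 4 MAIN RESULTS

Fix $\varepsilon\in(0,1)$. Let $\mathrm{err}_1^*$ and $\mathrm{err}_2^*$ be the infima of the selection and XOR errors over one query and all readouts.

**Theorem 4.1 (Exact law for one head).** *Let $k=2$.*

*(a) If $\log T\le(1-\varepsilon)R^2/2$, then*
$$\mathrm{err}_1^*=o(1),\qquad \mathrm{err}_2^*=\frac12\,\Phi\!\left(-\frac{\sqrt2\,R\log\rho}{\log T}\right)+o(1).$$
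*One shared query attains both values up to $o(1)$.*

*(b) If $\log T\ge(1+\varepsilon)R^2/2$, then $\mathrm{err}_1^*\ge\frac14-o(1)$ and $\mathrm{err}_2^*\to\frac12$.*

Thus, in the window
$$R\log d\ll\log T\le(1-\varepsilon)R^2/2,\tag{1}$$
selection is solvable, but no training procedure brings the XOR error below $1/4-o(1)$.

**Theorem 4.2 (Head hierarchy for arbitrary readouts).** *Assume (1), and let $f$ be nonconstant.*

*(a) If $H<\operatorname{cert}(f)$ and $\max_a|q_a|\le\exp(o(\log T/R))$, every readout has error at least $2^{-k}-o(1)$. The norm condition includes all queries of polynomial norm.*

*(b) If $f$ is symmetric, then $\operatorname{cert}(f)$ heads with queries of norm at most $kd$ achieve error $o(1)$.*

So OR needs one head, majority on $2n-1$ bits needs $n$, and parity on $k$ bits needs $k$. The constant $2^{-k}$ is attained by parity with $k-1$ heads.

**Theorem 4.3 (When one head suffices).** *One head recovers all of $z$ with high probability in each of the following cases.*

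*(a) $\log T=o(R\log d)$.*

*(b) The noise on the informative tokens is projected off $\mathbf p$, $P\to\infty$, and $\log T\le(1-\varepsilon)P^2/2$.*

*(c) The logits are $\min\{q\cdot x_i,\tau\}$ for a suitable $\tau$, and $\log T\le(1-\varepsilon)R^2/2$.*

When $|\mathbf p|\to\infty$ we have $P\sim R$, so the projection hides the whole gap (1).

## 5 THEORETICAL ANALYSIS

This section explains the mechanism. Complete proofs are in Appendices A–C.

### 5.1 A conflict of temperatures

Let $\beta=|q|$. The weaker informative token has unnormalized weight at most about $e^{\beta R}$, while the distractors contribute noise of size at least $\sqrt T$. Reading that token therefore requires
$$\beta\gtrsim\beta_0:=\frac{\log T}{2R}.$$
Noise changes the ratio of the two informative weights by a factor $e^{\sqrt2\beta G}$, with $G$ standard normal. Once this ratio exceeds $\rho$, the lighter token is lost in the noise of the heavier one. The best query attends only to positive tokens, so this loss affects only one of the four sign patterns. The resulting error is $\frac14\Pr(\sqrt2\beta_0|G|>\log\rho)$.

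### 5.2 Matching heads to tokens

With several heads, a token of tiny weight in every head may still be readable. The readout can subtract two outputs, cancel their common leading token, and rescale. Our proof of Theorem 4.2(b) exploits this.

For the lower bound, we assign to each head one *source*, either an informative token or a group of distractors, by a maximum-weight matching. Any change in the signs of unmatched tokens can then be cancelled exactly, in all heads at once, by an undetectable change in the noise of the matched sources. The main difficulty is to invert the resulting Jacobian when queries are arbitrarily close to one another.

## 6 CONCLUSION AND LIMITATIONS

In this model, retrieval supports composition through one shared head only while $\log T\ll R\log d$. Beyond that length, composition needs more heads or a saturating score.

Our results are asymptotic and concern one layer with input-independent queries. We do not show that SGD finds the constructions. Theorem 4.1 allows every query, whereas Theorem 4.2(a) has a norm condition that we have not removed.

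## A LOWER BOUNDS FOR ONE HEAD

Write $q=\beta u$ with $|u|=1$. Put $g_i=u\cdot\xi_i$ and $\ell_i=q\cdot x_i$. The inputs $X,X'$ share their noise and differ only in the sign carried by token $j$. Primes refer to $X'$.

**Lemma A.1 (Masking by distractors).** *Suppose $\log T/\log d\to\infty$, both means of token $j$ have $u$-coordinate at most $R$, and $\beta\le(1-\gamma)\beta_0$ for a fixed $\gamma\in(0,1)$. Then the laws of $h$ and $h'$ have TV distance $o(1)$.*

*Proof.* The average noise $\bar\xi\sim\mathcal N(0,I/T)$ is independent of the centered noises. Softmax pooling commutes with a common translation, so $h-\bar\xi$ and $h'-\bar\xi$ depend only on the centered noises. Conditioning on these gives
$$\mathrm{TV}\le\mathbb E\min\{1,\sqrt T\,|h-h'|\}.$$
Comparing both outputs with the pool of the other tokens shows that $|h-h'|$ is at most $2(s_j+s_j')$ times the largest token norm.

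With high probability that norm is at most $d+C\sqrt{\log T}$, the distractors contribute at least $T/3$ to $Z$, and $g_j\le\gamma R$. Then $s_j,s_j'\le3T^{-1/2-\gamma^2/2}$, so $\sqrt T|h-h'|\to0$. □

**Lemma A.2 (Masking by a heavier token).** *Let $\beta\ge1$, $L\ge4$ and $\eta=Le^{-L}$, and suppose $\eta(R+\sqrt{\log T})\to0$. Let $E$ be the event that $\ell_j,\ell_j'\le\max_{i\ne j}\ell_i-L$. Uniformly over measurable sets $A$,*
$$\Pr(E,\ h\in A)\le\Pr(h'\in A)+o(1).$$

*Proof.* Put $\Gamma=R+2\sqrt{\log T}$, and let $*$ be the index of the largest logit other than $j$. Discard the event that $\max_i|g_i|>\Gamma$, which has probability $o(1)$.

Also discard the event that the two largest values of $u\cdot x_i$, $i\neq j$, are within $4\eta$. For $x\le\Gamma$, the Gaussian hazard bound gives
$$\Pr(x\le g_i\le x+4\eta)\le C\eta\Gamma\Pr(g_i\ge x).$$
Conditioning on the other coordinates and summing over $i$ shows that this discards a further $O(\eta\Gamma)=o(1)$.

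On the rest of $E$, we shift $\ell_*$ by some $\delta$ in $X'$ so as to preserve the mean logit $M=\sum_is_i\ell_i=q\cdot h$. This mean is the unique solution of $\sum_ie^{\ell_i}(\ell_i-M)=0$. With $a=\ell_*-M\ge0$, $L_1=\ell_*-\ell_j$ and $L_2=\ell_*-\ell_j'$, the requirement is
$$e^\delta(a+\delta)-a=e^{-L_1}(a-L_1)-e^{-L_2}(a-L_2).$$
The right side has absolute value at most $(1+a)\eta$. On $|\delta|\le1/4$, the left side has derivative at least $(1+a)/2$. Hence there is a unique solution there, and $|\delta|\le2\eta$.

Let $\Theta$ add $\delta/\beta$ to $g_*$. It preserves the index $*$. It is injective, because $\partial M/\partial\ell_*=s_*(1+a)>0$ while $\ell_*$ is maximal. Writing $s'$ for the weights of $X'$ at $\Theta g$, its Jacobian is
$$\frac{s_*(1+a)}{s_*'(1+a+\delta)}=1+O(\eta).$$
It changes the Gaussian density by a factor $1+O(\eta\Gamma)$.

Given $g$, the component of $h$ orthogonal to $u$ is Gaussian. Its covariance is $|s|^2I$, and its mean is the $s$-weighted sum of the projected token means. Since $|s-s'|\le C\eta|s|$, the conditional laws of $h$ at $g$ and of $h'$ at $\Theta g$ have TV distance $O(\eta(R+\sqrt d))=o(1)$. A change of variables completes the proof. □

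**Lower bounds in Theorem 4.1.** By Cauchy–Schwarz,
$$\min_j\max_{z=\pm1}u\cdot m_j(z)\le P\,u\cdot e_0+\tfrac\rho2(|u\cdot e_1|+|u\cdot e_2|)\le R.\tag{2}$$

For (b), take $j$ attaining this minimum. If $\beta\le\beta_0/2$, apply Lemma A.1. Otherwise, use that the largest distractor coordinate is $(1+o(1))\sqrt{2\log T}$ with high probability. Lemma A.2 then applies with $L=c_\varepsilon\sqrt{\log T}$ and $\Pr(E)\to1$. In either case, flipping the sign along $e_j$ changes the output law by $o(1)$ in TV. This proves both claims in (b).

For (a), pass to a subsequence on which $\beta_0/\log\rho\to\kappa\in[0,\infty]$. The claimed XOR limit is $\frac12\Phi(-1/(\sqrt2\kappa))$, so we may assume $\kappa>0$. Fix a small $\gamma>0$. If $\beta\le(1-\gamma)\beta_0$, then (2) and Lemma A.1 give error $1/2-o(1)$.

Otherwise, choose $z^+$ with $z_j^+\,u\cdot e_j\ge0$ for both $j$, and let $L=(1+\gamma)\log\rho$. Let $E_j$ be the event that $\ell_j\le\ell_{3-j}-L$ under $z^+$. Flipping $z_j^+$ cannot raise $\ell_j$, so Lemma A.2 applies on $E_j$.

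Let $A$ be the set where the readout predicts $z_1^+z_2^+$. Either single flip changes the label, so
$$4\,\mathrm{err}\ge\Pr_{z^+}(h\notin A)+\sum_j\Pr_{z^+}(E_j,\ h\in A)-o(1)\ge\Pr(E_1\cup E_2)-o(1).$$
The difference $\ell_1-\ell_2$ is Gaussian with variance $2\beta^2$. Whatever its mean,
$$\Pr(E_1\cup E_2)\ge2\Phi\big(-L/(\sqrt2\beta)\big).$$
Let $d\to\infty$ and then $\gamma\to0$. □

## B CONSTRUCTIONS

Define the unit vectors $u_\pm=(Pe_0\pm\frac\rho k\sum_{j=1}^ke_j)/R$ and the set $S=\{j:z_j=1\}$. Then
$$u_+\cdot m_j(1)=R,\qquad u_+\cdot m_j(-1)=R-\Delta,\qquad\Delta=\frac{2\rho^2}{kR}=d^{1/2+o(1)}.$$
Put $g_i=u_+\cdot\xi_i$, so that $\max_i|g_i|\le\sqrt{2\log T}+O_{\Pr}(1)$. Suppose the weights depend only on the numbers $u_+\cdot x_i$. Splitting the noise along $u_+$ and its orthogonal complement gives
$$|e_j\cdot h-s_jz_j\rho|\le\frac\rho k\,\frac{\sqrt{2\log T}}R+O_{\Pr}(1).\tag{3}$$
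All estimates below hold with high probability.

### B.1 Counting positive tokens

Assume $\log T\le(1-\varepsilon)R^2/2$. Take $q_l=l\,d\,u_+$ for $l=1,\dots,n$, where $n\le k$, and call the outputs $h_l$. We show that they determine $\min\{|S|,n\}$.

If $S\ne\emptyset$, the tokens outside $S$ have total weight at most $T\exp(-d^{3/2-o(1)})\le\exp(-d^{1.4})$ in each head. One token of $S$ has weight tending to one, so $\max_{j\ge1}e_j\cdot h_1=(1+o(1))\rho$. If $S=\emptyset$, then (3) bounds this maximum by $\rho/2+O_{\Pr}(1)$. Thresholding at $3\rho/4$ therefore tests whether $S$ is empty.

Now let $S\neq\emptyset$, and let $\varsigma_l$ be the least singular value of $[h_1,\dots,h_l]$. If $|S|<l$, then $\varsigma_l\le\exp(-d^{1.3})$.

If $|S|\ge l$, the matrix $[x_j]_{j\in S}$ has least singular value at least $\rho/2$. Up to normalization of columns, the weight matrix on $S$ is a Vandermonde matrix with nodes $e^{dg_j}$. Since $|g_j|\le\log d$ and $|g_j-g_{j'}|\ge1/d$ for distinct $j,j'\in S$, its $l\times l$ minors have absolute value at least $\exp(-Cd\log d)$. Its entries are at most one, so $\varsigma_l\ge\exp(-C'd\log d)$. Thresholding at $\exp(-d^{1.2})$ tests whether $|S|\ge l$.

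**Proof of Theorem 4.2(b).** Suppose a smallest certificate fixes $n_+$ positive and $n_-$ negative signs. By symmetry, $f$ is constant on $n_+\le|S|\le k-n_-$. Use $n_+$ heads along $u_+$ and $n_-$ heads along $u_-$. They either determine $|S|$ or place it in that interval. □

For parity, $k-1$ heads along $u_+$ need err only when $|S|=k$. This gives error $2^{-k}+o(1)$.

### B.2 Upper bounds in Theorem 4.1

Again pass to a subsequence with $\beta_0/\log\rho\to\kappa$. If $\kappa=\infty$, use the emptiness test above. It solves selection, and it gives the correct XOR label except on $(+,+)$.

If $\kappa<\infty$, fix a small $\gamma>0$ and take $q=\beta u_+$ with $\beta=\beta_0+\gamma\log\rho=O(\log d)$. Let $y$ be the projection of $h-q$ onto $\operatorname{span}(e_1,e_2)$. With $s_{\max}=\max(s_1,s_2)$,
$$y=\rho(s_1z_1,s_2z_2)+O(s_{\max}\log d)+\nu,$$
where $\nu$ is the projection of $Z^{-1}\sum_{i>2}e^{q\cdot x_i}(x_i-q)$. The summands are centered, and their projections have second moment at most $e^{2\beta^2}(2+\beta^2)$. Hence
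$$|Z\nu|\le\sqrt T\,e^{O(\log^2d)}.\tag{4}$$

Set $\theta=\min\{\rho/10,\ T^{-1/2}e^{\sqrt R}\}$. We claim that $|\nu|=o(\theta)$. If $\theta=\rho/10$, this follows from $|\nu|=O(\sqrt{\log T}+\log d)$. Otherwise $T\to\infty$, and it follows from (4) and $Z\ge T/3$.

A positive token has unnormalized weight $\sqrt T\exp(\gamma R\log\rho+O(\log^2d))$. By Markov's inequality, the distractors have total weight at most $Te^{O(\log^2d)}$. So if $S\ne\emptyset$, then $\rho s_{\max}\ge3\theta$ and $|\nu|=o(s_{\max})$.

Predict $-1$ exactly when some $j$ satisfies
$$y_j\ge\theta\quad\text{and}\quad|y_{3-j}|\le\rho^{-1+\gamma}y_j .$$

- For unequal signs, the negative token has relative weight at most $e^{-\beta\Delta/2}$, so the test fires.
- For $(-,-)$, one coordinate of $y-\nu$ is $-(1+o(1))\rho s_{\max}$, and neither exceeds $o(\rho s_{\max})$. Thus $y_j\ge\theta$ forces $|y_{3-j}|\gg y_j$, and the test does not fire.
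- For $(+,+)$, the test does not fire if $\beta|g_1-g_2|\le(1-2\gamma)\log\rho$.

The XOR error is therefore at most
$$\frac12\Phi\Big(-\frac{1-2\gamma}{\sqrt2(\kappa+\gamma)}\Big)+o(1).$$
The first two cases, with one token absent, show that the same test solves selection. Let $\gamma\to0$. □

### B.3 Proof of Theorem 4.3

For (a), take $q=(1+4\beta_0)u_+$, whose norm is $o(\log d)$. If $S\ne\emptyset$, the tokens outside $S$ have total weight $o(1)$, and each token of $S$ has weight $d^{-o(1)}$. The error in (3) is at most $d^{1/4+o(1)}$. Hence $z_j=1$ exactly when $e_j\cdot h>\rho^{3/4}$.

For (b), take $q=\beta e_0$ with $\beta$ sufficiently large. All informative logits equal $\beta P$, and they exceed all distractor logits with probability at least $1-e^{-\varepsilon P^2/2}$. Thus $e_j\cdot h=z_j\rho/k+O_{\Pr}(1)$.

For (c), take $q=du_+$ and $\tau=d(R-\log d)$. All positive tokens are clipped. If $S\ne\emptyset$, then $e_j\cdot h=\rho\mathbf 1_{j\in S}/|S|+O_{\Pr}(1)$. If $S=\emptyset$, then (3) gives $e_j\cdot h\le\sqrt{1-\varepsilon}\,\rho/k+O_{\Pr}(1)$. Threshold each coordinate at $(1-\varepsilon/4)\rho/k$. □

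## C THE LOWER BOUND FOR SEVERAL HEADS

### C.1 Scales and clusters

It suffices to show that every subsequence has a further subsequence satisfying Theorem 4.2(a). We may assume the queries are distinct. Put $N=d+\max_a|q_a|$, so that $\log N=o(\beta_0)$.

Call a quantity *moderate* if it is at most $N^C$ for some fixed $C$. Call it *negligible* if it is eventually at most $N^{-C}$ for every fixed $C$. Constants may depend on $k$, $H$ and the subsequence. After passing to a subsequence, the following hold.

- Each head is either *warm*, with $|q_a|=O(\log N)$, or *cold*, with $|q_a|/\log N\to\infty$.
- Each distance $|q_a-q_{a'}|$ is either negligible or at least $N^{-C}$.

Negligible distance partitions the heads into *clusters*. Write $c(a)$ for the cluster of head $a$, and choose one query $q_c$ from each cluster $c$. Choose $\lambda$ with
$$\log N\ll\log\lambda\ll\min\{\beta_0,\ \min_{a\text{ cold}}|q_a|\}.$$
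Then $1/\lambda$ is negligible and $\lambda=T^{o(1)}$.

Let $\mathcal Q\cong\mathbb R^r$, with $r=H$, be a subspace containing the queries. Let $\Pi$ be the projection onto $\mathcal Q$, and let $\Pi^\perp=I-\Pi$.

### C.2 Two algebraic lemmas

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^r$ of degree at most $2Hr$, and fix an inner product on $\mathcal P^*$. Consider distinct points $\delta_1=0,\delta_2,\dots,\delta_M$, where $M\le H$.

A *gradient frame* is an orthonormal basis of the span of the functionals $\varphi\mapsto\partial_l\varphi(\delta_a)$. A *value frame* is defined in the same way from $\varphi\mapsto\varphi(\delta_a)$. By Hermite interpolation, these spans have dimensions $rM$ and $M$ in $\mathcal P^*$.

Write $\varphi^\flat\in\mathcal P$ for the Taylor polynomial of $\varphi$ at zero. Suppose $\varphi$ is holomorphic and bounded by one on a ball of radius $\varrho\le1$, and $\max_a|\delta_a|\le\eta\le\varrho/C$. Every frame element $\Lambda$ then satisfies
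$$|\Lambda\varphi-\Lambda\varphi^\flat|\le C\eta\varrho^{-C}.\tag{5}$$
To see this, replace $\varphi-\varphi^\flat$ by its tensor-product Hermite interpolant, with each coordinate of each $\delta_a$ as a double node. This leaves the value of $\Lambda$ unchanged. The interpolant lies in $\mathcal P$, and its Newton coefficients are divided differences of total order at most $2Hr$. These are bounded by the corresponding derivatives of $\varphi-\varphi^\flat$ near zero, which are $O(\eta\varrho^{-C})$.

**Lemma C.1 (Colliding heads remain nondegenerate).** *Let $(\Lambda_b)$ be a gradient frame at points of negligible norm. Let $q\in\mathbb R^r$ and $\chi\in\mathcal P$ be moderate, with $\chi(0)=1$. The polynomial*
$$D(y_1,\dots,y_M)=\det\Big[\Lambda_b\big((q+\delta)_l\,e^{\delta\cdot y_i}\chi(\delta)\big)^\flat\Big]_{b,(i,l)}$$
*has a coefficient of size at least $N^{-C}$. If $\chi=1$, so does $D(0,y_2,\dots,y_M)$. Both statements hold for value frames when the factor $(q+\delta)_l$ is omitted.*

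*Proof.* The argument is the same for both types of frame. Let $\mathcal K$ be the set of limits of frames as the points tend to zero. It is compact and semialgebraic.

First take a frame in $\mathcal K$, acting through Taylor polynomials, and fix any $q$ and $\chi$ with $\chi(0)=1$. Put $G_b(y)=\Lambda_b(e^{(q+\delta)\cdot y}\chi(\delta))$.

Suppose $D\equiv0$. Then the matrix of gradients (or values) of the $G_b$ is singular at every $M$-tuple of points. Use the points $y_0+\tau\delta'_a$, where the frames at $(\delta_a')$ converge to our frame. By (5), the bilinear form
$$\mathcal B(\Lambda,\Lambda')=\Lambda_\delta\Lambda'_{\delta'}\big[e^{(q+\delta)\cdot(y_0+\tau\delta')}\chi(\delta)\big]$$
is degenerate on the span of the frame, for every $y_0$ and $\tau>0$. If only $D(0,\cdot)\equiv0$, this still holds for $y_0=0$, because $\delta_1'=0$.

Consider the Fischer inner product on $\mathcal P^*$,
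$$\langle\Lambda,\Lambda'\rangle_\tau=\Lambda_\delta\Lambda'_{\delta'}e^{\tau\delta\cdot\delta'}=\sum_\alpha\frac{\tau^{|\alpha|}}{\alpha!}\Lambda(\delta^\alpha)\Lambda'(\delta^\alpha).$$
Write $\psi\Lambda$ for the functional $\varphi\mapsto\Lambda(\psi\varphi)$. Directly from the sum,
$$\|\delta^\alpha\Lambda\|_\tau\le C\tau^{-|\alpha|/2}\|\Lambda\|_\tau .$$
Take $y_0=\tau q$ and put $\widetilde\Lambda=e^{\tau q\cdot\delta}\Lambda$, which is nonzero whenever $\Lambda$ is. As $\tau\to\infty$, uniformly in $\Lambda$,
$$e^{-\tau|q|^2}\mathcal B(\Lambda,\Lambda)=\langle\chi\widetilde\Lambda,\widetilde\Lambda\rangle_\tau=(1+O(\tau^{-1/2}))\|\widetilde\Lambda\|_\tau^2 .$$
For $y_0=0$ and $\chi=1$, let $\tau\to0$ instead:
$$\mathcal B(\Lambda,\Lambda)=\langle\Lambda,e^{\tau q\cdot\delta}\Lambda\rangle_\tau=(1+O(\tau^{1/2}))\|\Lambda\|_\tau^2 .$$
In both cases the form is positive definite, a contradiction.

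To make this quantitative we use two standard facts (Bochnak et al., 1998, Chapter 2). A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially. A semialgebraic function of $\eta>0$ that tends to zero with $\eta$ is $O(\eta^c)$ for some $c>0$.

Apply the first fact to the reciprocal of the squared coefficient norm of $D$, or of $D(0,\cdot)$, as a function of the frame in $\mathcal K$, of $q$ and of $\chi$. This proves the bound for frames in $\mathcal K$. By the second fact, the given frame is at negligible distance from $\mathcal K$. The coefficients are polynomial in the frame, $q$ and $\chi$, so the bound transfers. □

**Lemma C.2 (No cancellation).** *Let*
$$F(y)=p_0(y)+\sum_{\nu\ne0}p_\nu(y)e^{\omega_\nu\cdot y}$$
*be a real exponential polynomial with bounded dimension, degrees and number of terms. Suppose $p_0$ has a coefficient of size at least $N^{-C}$, and all $|\omega_\nu|\ge N^{-C}$. If $y$ is Gaussian with identity covariance and moderate mean, then $|F(y)|\ge N^{-C'}$ with high probability, uniformly over such $F$.*

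*Proof.* Let $K$ exceed all the degrees. The operator
$$\mathcal D=\prod_{\nu\ne0}\big(1-\omega_\nu\cdot\nabla/|\omega_\nu|^2\big)^K$$
has moderate coefficients and satisfies $\mathcal DF=\mathcal Dp_0$. On polynomials of bounded degree it is unipotent, so its inverse is moderate. Hence, at every moderate $y$, some derivative of $F$ of bounded order has size at least $N^{-C''}$.

Let $G$ be any derivative of $F$. On a coordinate line, $G$ is a real exponential polynomial, so Rolle's theorem bounds its number of monotonicity intervals. On each interval, the set where $|G|\le\theta/N$ and $|\partial_lG|\ge\theta$ has length at most $2/N$. Thus, for every $\theta>0$,
$$\Pr(|G|\le\theta/N,\ |\partial_lG|\ge\theta)\le C/N .$$
Remove the derivatives one at a time, and take a union bound over the boundedly many multi-indices. □

### C.3 Sources and prices

**Planting groups of distractors.** Let $n=\lfloor T^{1/4}\rfloor$, and draw independent centers $y_{k+1},\dots,y_{k+H}\sim\mathcal N(0,\Pi)$. For each center $y_i$, replace $n$ distractors by independent copies of
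$$y_i+\lambda^{-1}g+\sqrt{1-\lambda^{-2}}\;\Pi^\perp g',\qquad g,g'\sim\mathcal N(0,I_d).$$
This law has density at most $K_i=\lambda^re^{|y_i|^2}$ relative to a standard Gaussian.

Suppose one token, chosen uniformly among at least $T/2$ standard Gaussian tokens, is replaced in this way. The likelihood ratio is an average of independent mean-one variables of variance at most $K_i$. The TV cost is therefore at most $\sqrt{2K_i/T}$. With high probability $K_i=T^{o(1)}$, so all $Hn$ replacements cost $o(1)$. The heads are invariant under permutations of the tokens, so we may work in this planted model.

**Sources.** The *sources* are the $k$ informative tokens and the $H$ groups. For an informative token $j$, keep its noise $\xi_j$ and set
$$n_j=\epsilon_j=1,\qquad y_j=\Pi x_j .$$
For a group $i$, let $\xi_i$ now denote $n^{-1/2}$ times the sum of its vectors $g$, and set
$$n_i=n,\qquad\epsilon_i=1/(\lambda\sqrt n).$$
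This $\xi_i$ is standard Gaussian and independent of the centered vectors $g$.

Write $Z=Z_0+\sum_iZ_i$, where $Z_i$ sums over source $i$ and $Z_0$ sums over the remaining distractors. Moving $\xi_i$ by $w$ multiplies $Z_i(q)$ by $e^{\epsilon_iq\cdot w}$. With high probability, all tokens have norm at most $d$ for every $z$, and
$$Z_i(q)=n_ie^{q\cdot y_i}(1+\text{negligible})\tag{6}$$
for moderate $q$ in the complexification of $\mathcal Q$. The vector
$$Y=(\Pi\xi_1,\dots,\Pi\xi_k,y_{k+1},\dots,y_{k+H})$$
is standard Gaussian of bounded dimension and is independent of $Z_0$.

**Matching.** Define $W_{ai}=\epsilon_in_ie^{q_{c(a)}\cdot y_i}$. Choose a sign vector and an injection $\pi$ from heads to sources that together maximize $\prod_aW_{a\pi(a)}$, breaking ties in a fixed order. This partitions the space of $Y$ into boundedly many *cells*, cut out by boundedly many hyperplanes.

In a given cell, let $B$ be the image of $\pi$, and fix the maximizing signs of the informative tokens in $B$. At most $H<\operatorname{cert}(f)$ signs are fixed. We can therefore choose, for this cell, two completions $z,z'$ with $f(z)=1$ and $f(z')=-1$.

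Let $\Omega$ be the maximal weight, and let $\Omega_a$ be the maximal weight of a matching of the heads other than $a$ into $B$. Define the *prices*
$$U_a=\Omega/\Omega_a,\qquad V_{\pi(a)}=W_{a\pi(a)}/U_a .$$
Both $W_{ai}$ and $U_a$ depend on $a$ only through its cluster, so we also write $W_{ci}$ and $U_c$. On each cell, $\log V_i$ is Lipschitz in $Y$ with a moderate constant.

**Lemma C.3 (Prices).** *For $i\in B$ and every head $a$, we have $V_i\ge1$ and $W_{ai}\le U_aV_i$. With high probability, $W_{aj}\le U_a/\lambda$ for every head $a$, every informative token $j\notin B$, and both signs of $j$.*

*Proof.* Deleting one edge of $\pi$ gives $\Omega_a\ge\Omega/W_{a\pi(a)}$, so $V_i\ge1$.

For $a'\ne a$, superimpose $\pi$ and a matching attaining $\Omega_{a'}$. Replace the edge $(a,\pi(a))$ of $\pi$ by $(a',\pi(a))$. In the resulting bipartite multigraph, $a$ has degree one, the other heads have degree two, and the sources have degree at most two. It therefore splits into a full matching and a matching omitting $a$. Hence
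$$\Omega_{a'}\,\Omega\,W_{a'\pi(a)}/W_{a\pi(a)}\le\Omega\,\Omega_a,$$
which is the inequality $W_{a'\pi(a)}\le U_{a'}V_{\pi(a)}$.

For the last claim, $W_{aj}\Omega_a$ is the weight of a matching $\pi'$ with $\pi'(a)=j$. We must show that it is at most $\Omega/\lambda$.

If $a$ is warm, then $W_{aj}\le e^{O(R\log N)}=T^{o(1)}$. Some group is unused by $\pi'$, and its weight for $a$ is $T^{1/8-o(1)}$. Reassigning $a$ to that group gains a factor larger than $\lambda$.

If $a$ is cold, fix two sign vectors and two matchings, of which one sends $a$ to $j$ and the other does not use $j$. The logarithm of their weight ratio is Gaussian with standard deviation at least $|q_{c(a)}|\gg\log\lambda$. With high probability it lies outside $[-\log\lambda,\log\lambda]$ for all of the boundedly many such choices. Optimality of $\pi$ gives the claim. □

### C.4 The Jacobian

With high probability, for every sign vector and every cluster, one term of $Z_0(q_c)+\sum_iZ_i(q_c)$ exceeds all the others by a factor $\lambda/4$. For warm clusters this term is $Z_0(q_c)\ge T/3$, since the others are at most $T^{1/4+o(1)}$. For cold clusters, condition on $Z_0$ and use (6) with the Gaussian argument just given.

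Consequently, for complex $\delta$ in $\mathcal Q$ with $|\delta|\le N^{-2}$,
$$Z(q_c+\delta)/Z(q_c)=\zeta_c(\delta)+\text{negligible},\tag{7}$$
where $\zeta_c$ is either $Z_0(q_c+\delta)/Z_0(q_c)$ or $e^{\delta\cdot y_i}$ for some source $i$. In both cases $|\zeta_c-1|\le1/2$ on this ball.

For each cluster, fix a gradient frame $(\Lambda_{cb})$ and a value frame at the points $q_a-q_c$, $a\in c$. With columns indexed by $i\in B$ and $l\le r$, define
$$J_{(c,b),(i,l)}=\frac{W_{ci}}{U_cV_i}\,\Lambda_{cb}\Big(\frac{(q_c+\delta)_l\,e^{\delta\cdot y_i}}{\zeta_c(\delta)}\Big)^{\flat}.$$
Define $J^\perp$ in the same way from the value frames, omitting the factor $(q_c+\delta)_l$.

**Lemma C.4 (Invertibility).** *With high probability, $J$ and $J^\perp$ have moderate inverses.*

*Proof.* These matrices have bounded size, and their entries are moderate by Lemma C.3. It suffices to bound their determinants below by $N^{-C}$. We treat $J$. For $J^\perp$, each source has one column in place of $r$, and the argument is otherwise identical.

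Condition on $Z_0$. Fix the signs, the matching and the choices in (7), and regard $\det J$ as a function of the unconditioned Gaussian vector $(y_i)_i$. There are boundedly many such choices, so a union bound suffices.

Since $U_aV_{\pi(a)}=W_{a\pi(a)}$, the prices cancel from the determinant. A term of its expansion assigns $\nu_{ic}$ columns of source $i$ to cluster $c$, where $\sum_c\nu_{ic}=r$ and $\sum_i\nu_{ic}=r|c|$. The term is a polynomial times
$$\exp\Big(r\sum_a(\bar q_{\pi(a)}-q_{c(a)})\cdot y_{\pi(a)}\Big),\qquad\bar q_i=\frac1r\sum_c\nu_{ic}q_c .$$

Consider first the terms that assign every source entirely to its matched cluster. They have frequency zero, and they sum, up to sign, to the product of the diagonal block determinants. By Lemma C.1, each factor has a coefficient of size at least $N^{-C}$. Here we take $\chi=(1/\zeta_c)^\flat$ when $\zeta_c$ comes from $Z_0$. When $\zeta_c=e^{\delta\cdot y_i}$, we set $y_i=0$ and take $\chi=1$. The degrees are bounded, so the product also has a coefficient of size at least $N^{-C}$.

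Every other frequency has norm at least $N^{-C}$. This is immediate if no source is split between clusters. If one is split, then
$$\sum_a|q_{c(a)}|^2-\sum_i|\bar q_i|^2=\sum_{i,c}\frac{\nu_{ic}}r|q_c-\bar q_i|^2\ge N^{-C},$$
and the claim follows because the queries are moderate. Lemma C.2 completes the proof. □

### C.5 Exact cancellation and completion

Call a realization *good* if the preceding high-probability events hold, every source has $|\xi_i|\le d$, and $Y$ is at distance at least $1/d$ from the hyperplanes defining the cells. Good realizations have probability $1-o(1)$.

Fix a cell, with its two sign vectors $z,z'$. Condition on all randomness except $\xi=(\xi_i)_{i\in B}\in\mathbb R^{Hd}$.

For each cluster, apply its gradient frame to $\log Z(q_c+\delta)$ and its value frame to $\Pi^\perp\nabla\log Z(q_c+\delta)$, with $\delta\in\mathcal Q$. Collect the results in $F_z(\xi)\in\mathbb R^{Hd}$, and define $F_{z'}$ likewise. These vectors are the images of the head outputs under one fixed invertible linear map.

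**Local estimates.** Fix a good $\xi$, and write $w/V=(w_i/V_i)_{i\in B}$. Unmarked partition functions are evaluated at $(z,\xi)$. For $\tilde z\in\{z,z'\}$ and $q=q_c+\delta$, define
$$G_{c,\tilde z}(\delta,w)=\frac{Z(q_c)}{U_c}\log\frac{Z_{\tilde z}(q;\,\xi+w/V)}{Z(q)} .$$
We allow $\delta\in\mathbb C^d$ and $w\in\mathbb C^{Hd}$, each of norm at most $N^{-2}$. The two partition functions inside the logarithm differ by
$$\sum_{i\in B}Z_i(q)\big(e^{\epsilon_iq\cdot w_i/V_i}-1\big)+\sum_{j\le k,\ j\notin B}\big(Z_{j,\tilde z}(q)-Z_j(q)\big).$$
By (6) and Lemma C.3, the first sum is $O(U_c/N)$ and the second is $O(U_c/\lambda)$. Moreover, $|Z(q)|\ge Z(q_c)/2\ge U_c/4$. Hence $G_{c,\tilde z}$ is holomorphic and bounded, and $G_{c,z'}-G_{c,z}$ is negligible.

Let $\Psi_{\tilde z}(w)$ be $F_{\tilde z}(\xi+w/V)-F_z(\xi)$, with the rows of cluster $c$ multiplied by $Z(q_c)/U_c$. It is obtained by applying the frames to $G_{c,\tilde z}$ and $\Pi^\perp\nabla_\delta G_{c,\tilde z}$, and it satisfies $\Psi_z(0)=0$. By Cauchy's estimates and (5), on $|w|\le N^{-3}$ both maps have moderate first and second derivatives, and $\Psi_{z'}-\Psi_z$ is negligible in $C^1$.

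At $w=0$,
$$\nabla_{w_i}G_{c,z}=\frac{Z(q_c)}{U_c}\,\frac{\epsilon_i}{V_i}\,\frac{Z_i(q)}{Z(q)}\;q .$$
For $\delta\in\mathcal Q$ this vector lies in $\mathcal Q$. Differentiating its $\Pi^\perp$ component in the directions $\mathcal Q^\perp$ leaves the scalar prefactor times the identity. Therefore $D\Psi_z(0)$ is block triangular. By (5)–(7), its diagonal blocks are $J$ and $J^\perp\otimes I_{d-r}$, up to negligible errors. Its inverse is moderate by Lemma C.4.

**The transport.** For a sufficiently large fixed $C$, both matrices $D\Psi_z(0)^{-1}D\Psi_{\tilde z}(w)$ are within $1/2$ of the identity on $|w|\le N^{-C}$. Both maps $\Psi_{\tilde z}$ are thus injective on this ball. By the contraction principle, $\Psi_{z'}$ has a unique zero $w$ there, and $w$ is negligible. Put $\Theta(\xi)=\xi+w/V$. Then
$$F_{z'}(\Theta(\xi))=F_z(\xi),$$
so all head outputs agree exactly. Since $V_i\ge1$, the displacement is negligible. It keeps the realization in its cell and changes the Gaussian density by a factor $1+o(1)$.

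The map $\Theta$ is injective on the good points of the cell. Suppose $\Theta(\xi)=\Theta(\hat\xi)$. Then $\hat\xi-\xi$ is negligible, so the prices at the two points satisfy $V_i/\widehat V_i=1+o(1)$. It follows that
$$V(\hat\xi-\xi)=w-(V/\widehat V)\hat w$$
is negligible. Since $F_z(\hat\xi)=F_z(\xi)$, injectivity of $\Psi_z$ gives $\hat\xi=\xi$.

By uniqueness of the zero and continuity of the prices, $\Theta$ agrees near each good point with a smooth branch of $F_{z'}^{-1}\circ F_z$. Its Jacobian determinant is
$$\det D\Psi_z(0)/\det D\Psi_{z'}(w)=1+o(1),$$
because the two matrices differ negligibly, while their inverses and their dimension are moderate. All these estimates are uniform over good realizations.

**Proof of Theorem 4.2(a).** Change variables by $\Theta$ and integrate over the conditioned randomness. For each cell $E$ and every readout,
$$\Pr_z(E,\ \text{prediction}=1)\le\Pr_{z'}(E,\ \text{prediction}=1)+o(1).$$
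Since $f(z)=1$ and $f(z')=-1$, this gives
$$\Pr_z(E,\ \text{error})+\Pr_{z'}(E,\ \text{error})\ge\Pr(E)-o(1).$$
The boundedly many cells partition the noise space. Summing over them shows that the $2^k$ conditional error probabilities add up to at least $1-o(1)$. Their average is therefore at least $2^{-k}-o(1)$. □
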